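# Regularity Modulus of Infinite Intersection Mappings. Application to the Splitting of Nonlinear Equations into Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a sign for each equation of a constraint system produces a family of inequality systems, the split systems. Cánovas, Gómez-Senent and Parra proved that the modulus of metric regularity of the original system is the maximum of the moduli of the split systems, for linear systems in $\mathbb R^n$ with finitely many equations and bounded coefficients. We prove this equality on every complete metric space, for finitely many continuous equations and arbitrarily many semicontinuous inequalities, without convexity or smoothness. For an infinite equicontinuous family of equations, the maximum is replaced by the uniform modulus of the split systems. For linear systems in a Banach space, we obtain the latter equality and a formula in terms of the coefficients whenever the space is reflexive or the equations have bounded coefficients. Finally, among Banach spaces, uniform regularity of the split systems implies regularity for all linear systems exactly in the reflexive ones, and for all continuous systems exactly in the finite-dimensional ones.

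Keywords: Metric regularity, intersection mappings, nonlinear systems, infinite linear systems, reflexivity

2020 Mathematics Subject Classification: 49J53, 90C31, 90C34, 46B10

## 1. Introduction

Let $\{\Psi_\gamma:X\rightrightarrows Y,\ \gamma\in\Gamma\}$ be a nonempty, possibly infinite, family of set-valued mappings from a complete metric space $X$ to a normed space $Y$. Its *intersection mapping* is

$$\Psi(x)=\bigcap_{\gamma\in\Gamma}\Psi_\gamma(x),\qquad x\in X. \tag{1}$$

Our purpose is to compute the regularity modulus of $\Psi$ from the $\Psi_\gamma$'s, when $\Psi$ describes a nonlinear constraint system and each $\Psi_\gamma$ is obtained by turning its equations into inequalities.

Recall that $\Psi$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}\Psi$ if, for some $\kappa>0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,

$$d(x,\Psi^{-1}(y))\le\kappa\, d(y,\Psi(x))\quad\text{for all }(x,y)\in U\times V. \tag{2}$$

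The infimum of these constants is the *regularity modulus* $\operatorname{reg}\Psi(\bar x\mid\bar y)$. The *uniform modulus* $\operatorname{ureg}\{\Psi_\gamma\}(\bar x\mid\bar y)$ is the infimum of those $\kappa$ for which all the $\Psi_\gamma$ satisfy (2) with the same $U$ and $V$. Omitting the reference point, we have

$$\sup_{\gamma\in\Gamma}\operatorname{reg}\Psi_\gamma\le\operatorname{ureg}\{\Psi_\gamma\},\quad\text{with equality if $\Gamma$ is finite.} \tag{3}$$

We deal with systems of the form

$$\sigma(p):=\{f_t(x)\ge p_t(x),\ t\in T;\quad f_s(x)=p_s(x),\ s\in S\}, \tag{4}$$

where $T$ and $S\ne\varnothing$ are arbitrary disjoint sets, and we put $I:=T\cup S$. The following assumptions are in force throughout.

**(H1)** $X$ is a complete metric space, each $f_t:X\to\mathbb R\cup\{-\infty\}$ is upper semicontinuous, and each $f_s:X\to\mathbb R$ is continuous.

**(H2)** The perturbations $p_i$ belong to a normed space $P$ of real functions on $X$. This space contains the constant function $\mathbf 1$, and its unit ball is pointwise bounded and equicontinuous.

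The parameter space is $Y:=\ell_\infty(I,P)$, with $\|p\|=\sup_i\|p_i\|$, and we write

$$w(x):=\sup\{|\varphi(x)| : \varphi\in P,\ \|\varphi\|\le1\}.$$

Right-hand side perturbations correspond to $P=\mathbb R$, and then $w\equiv1$. For linear systems, perturbations of all the coefficients correspond to the space $P$ of continuous affine functions, and then $w(x)=\|(x,-1)\|_*$.

Let $\mathcal F(p)$ be the feasible set of $\sigma(p)$. For $\gamma\in\Gamma:=\{-1,1\}^S$, the *split system* has the feasible set

$$\mathcal F_\gamma(p):=\{x\in X : f_t(x)\ge p_t(x),\ t\in T;\ \ \gamma_sf_s(x)\ge\gamma_sp_s(x),\ s\in S\}. \tag{5}$$

Thus $\mathcal G:=\mathcal F^{-1}$ is the intersection of the mappings $\mathcal G_\gamma:=\mathcal F_\gamma^{-1}$. We fix $\bar x\in\mathcal F(0)$, and all moduli of these mappings are taken at $(\bar x,0)$.

The splitting strategy (5) is due to Cánovas, Gómez-Senent and Parra [5], who built on [3, 4]. Their main result [5, Thm. 4.6] concerns $f_i(x)=\langle a_i,x\rangle-b_i$ on $\mathbb R^n$, with all coefficients perturbed. If $S$ is finite, $\{a_t,\ t\in T\}$ is bounded and every $\mathcal G_\gamma$ is metrically regular, it states that

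$$\operatorname{reg}\mathcal G=\max_{\gamma\in\Gamma}\operatorname{reg}\mathcal G_\gamma=w(\bar x)\max\{1/\|u\| : (u,\langle u,\bar x\rangle)\in\operatorname{cl}E\}. \tag{6}$$

Here $\|u\|$ is the dual norm, and $E$ is the set of signed convex combinations of the coefficients introduced in [2] (see Section 5).

Several related results are known. For linear inequalities in Banach spaces under right-hand side perturbations, the modulus is computed in [6] for bounded coefficients, and in [7, Thm. 10] also for unbounded ones in reflexive spaces. Ioffe [10] treats arbitrary families of convex inequalities in Banach spaces, together with an equation $Ax=y$ where $A$ is a bounded operator, under right-hand side and linear perturbations. Bounded families of linear equations fit in that framework, and we claim no priority for computing their modulus. For finitely many locally Lipschitz constraints in $\mathbb R^n$ and $P=\mathbb R$, the first equality in (6) can also be deduced from Mordukhovich's coderivative criterion [14, Thm. 9.40]. These results do not cover nonconvex systems on metric spaces, nor unbounded families of equations.

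We prove the following.

* If $S$ is finite, then $\operatorname{reg}\mathcal G=\max_\gamma\operatorname{reg}\mathcal G_\gamma$ under (H1) and (H2) alone. For arbitrary $S$, we have $\operatorname{reg}\mathcal G=\operatorname{ureg}\{\mathcal G_\gamma\}$ if $\{f_s,\ s\in S\}$ is equicontinuous. The inequality "$\le$" also holds under a compactness condition instead of equicontinuity (Theorem 4.3).
* If all the constraints are equicontinuous and the unit ball of $P$ is equi-Lipschitz near $\bar x$, then $\operatorname{reg}\mathcal G$ is given by a formula in the nominal data (Theorem 4.4).
* For linear systems in a Banach space, (6) extends to arbitrary $T$ and $S$, with the uniform modulus in place of the maximum, if $X$ is reflexive or $\{a_s,\ s\in S\}$ is bounded (Theorem 5.4). In general the uniform modulus cannot be replaced by the supremum of the moduli (Example 5.5).
* Among Banach spaces, $\operatorname{reg}\mathcal G\le\operatorname{ureg}\{\mathcal G_\gamma\}$ holds for all systems (4) if and only if $\dim X<\infty$. It holds for all linear systems if and only if $X$ is reflexive (Theorems 6.1 and 6.2).

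Section 2 collects the tools. Section 3 gives two conditions under which a general intersection mapping has the uniform modulus of its family. These are verified for nonlinear systems in Section 4, and Section 5 specializes to linear ones. Section 6 contains the two characterizations of the decision space.

*Remark about notation:* Every $\gamma\in\Gamma$ is extended to $I$ by $\gamma_t:=1$ for $t\in T$. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$. We write $[\alpha]_+:=\max\{\alpha,0\}$, and agree that $\inf\varnothing=1/0=+\infty$ and $1/\infty=0$. Equicontinuity means equicontinuity at each point. An upper limit as $x'\to x$ is taken over $x'\ne x$, and is $0$ if $x$ is isolated.

## 2. Preliminaries

In the terminology of [4], a family is *equiregular* when the two sides of (3) are finite and equal. The inverse family is *linearly regular* with constant $c$ when

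$$d(x,\Psi^{-1}(y))\le c\sup_{\gamma\in\Gamma}d(x,\Psi_\gamma^{-1}(y))\quad\text{for }(x,y)\text{ near }(\bar x,\bar y). \tag{7}$$

By [4, Thm. 1], these two properties imply $\operatorname{reg}\Psi\le c\sup_\gamma\operatorname{reg}\Psi_\gamma$. The proof of (6) in [5] uses convexity to obtain (7) with $c=1$. This fails for nonlinear systems (Example 4.5), so we work instead with the *slope*

$$|\nabla\psi|(z):=\limsup_{x'\to z}\frac{[\psi(z)-\psi(x')]_+}{d(x',z)}$$

of the functions $\psi_y:=d(y,\Psi(\cdot))$. The next lemma is the well-known slope criterion (see Ioffe [9] and Azé and Corvellec [1]). We include its proof because we need to control the neighborhoods.

**Lemma 2.1.** *Given $\kappa,\delta>0$, there is $\eta=\eta(\kappa,\delta)>0$ with the following property. Assume that $(\bar x,\bar y)\in\operatorname{gph}\Psi$, that $\Psi$ has closed values, and that every $\psi_y$ is lower semicontinuous. If*

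$$|\nabla\psi_y|(z)\ge1/\kappa\quad\text{whenever } z\in B(\bar x,\delta),\ y\in B(\bar y,\delta),\ 0<\psi_y(z)<\delta,$$

*then (2) holds on $B(\bar x,\eta)\times B(\bar y,\eta)$.*

**Proof.** Put $\rho:=\frac\delta4\min\{1,1/\kappa\}$ and $\eta:=\frac\rho2\min\{1,\kappa\}$. Take $x\in B(\bar x,\eta)$ and $y\in B(\bar y,\eta)$.

Suppose first that $\psi_y(x)\le\rho$, and let $\kappa<\kappa'<2\kappa$. Ekeland's principle [8] provides $z\in X$ with

$$\psi_y(z)+d(z,x)/\kappa'\le\psi_y(x),\qquad \psi_y(x')+d(x',z)/\kappa'\ge\psi_y(z)\quad\text{for all }x'\in X.$$

Then $d(z,\bar x)<\eta+2\kappa\rho<\delta$, $\psi_y(z)<\delta$ and $|\nabla\psi_y|(z)<1/\kappa$. Hence $\psi_y(z)=0$, that is, $z\in\Psi^{-1}(y)$. Letting $\kappa'\downarrow\kappa$ gives the inequality in (2).

This case includes $x=\bar x$, since $\psi_y(\bar x)<\eta\le\rho$. Therefore, if $\psi_y(x)>\rho$, then

$$d(x,\Psi^{-1}(y))\le\eta+\kappa\eta\le\kappa\rho\le\kappa\psi_y(x).\qquad\square$$

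Section 6 uses two classical facts.

**Theorem 2.2.** *Let $X$ be a Banach space.*

*(i) (Mazur; see [12, Thm. 1.a.5].) If $\dim X=\infty$, then $X$ contains a normalized basic sequence.*

*(ii) (James [11].) If $X$ is not reflexive, there are bounded sequences $(e_k)\subset X$ and $(h_n)\subset X^*$ such that $\langle h_n,e_k\rangle=1$ for $n\le k$ and $\langle h_n,e_k\rangle=0$ for $n>k$.*

## 3. Regularity modulus for arbitrary intersection mappings

Fix $(\bar x,\bar y)\in\operatorname{gph}\Psi$, with $\Psi$ as in (1). We consider two conditions.

**(D)** $\Psi$ has closed values and every $\psi_y$ is lower semicontinuous. Moreover, whenever $0<\psi_y(z)<\infty$, there are $\gamma\in\Gamma$ and a neighborhood $W$ of $z$ such that

$$d(y,\Psi(x))=d(y,\Psi_\gamma(x))\quad\text{for all }x\in W.$$

**(U)** For each neighborhood $V$ of $\bar y$ there are neighborhoods $U'$ of $\bar x$ and $V'$ of $\bar y$ such that, for all $\gamma\in\Gamma$ and $(x,y)\in U'\times V'$, some $\tilde y\in V$ satisfies

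$$\Psi^{-1}(\tilde y)\subset\Psi_\gamma^{-1}(y),\qquad d(\tilde y,\Psi(x))\le d(y,\Psi_\gamma(x)).$$

Condition (U) is a uniform variant of condition (L2) in [5]. Condition (D) takes the place of (7). It compares distances in $Y$ instead of $X$, and $W$ may be arbitrarily small.

**Proposition 3.1.** *(i) Assume (D). If every $\Psi_\gamma$ satisfies (2) with constant $\kappa$ on $B(\bar x,2\delta)\times B(\bar y,2\delta)$, then $\Psi$ satisfies (2) with constant $\kappa$ on $B(\bar x,\eta)\times B(\bar y,\eta)$, where $\eta=\eta(\kappa,\delta)$. In particular, $\operatorname{reg}\Psi\le\operatorname{ureg}\{\Psi_\gamma\}$.*

*(ii) Assume (U). Then $\operatorname{reg}\Psi\ge\operatorname{ureg}\{\Psi_\gamma\}$.*

**Proof.** (i) We check the hypothesis of Lemma 2.1. Let $z\in B(\bar x,\delta)$, $y\in B(\bar y,\delta)$ and $\rho:=\psi_y(z)\in(0,\delta)$. Take $\gamma$ and $W$ from (D).

For $0<\tau<\min\{\rho,1\}$, choose $v\in\Psi_\gamma(z)$ with $\rho\le\|v-y\|\le\rho+\tau^2$. Let $y'$ be the point of the segment $[v,y]$ at distance $\tau$ from $v$. Then

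$$\|y'-y\|\le\rho-\tau(1-\tau),\qquad y'\in B(\bar y,2\delta),\qquad d(y',\Psi_\gamma(z))\le\tau.$$

By (2) for $\Psi_\gamma$, there is $x_\tau\in\Psi_\gamma^{-1}(y')$ with $d(x_\tau,z)\le\kappa\tau(1+\tau)$. For small $\tau$ we have $x_\tau\in W$, so

$$\psi_y(x_\tau)=d(y,\Psi_\gamma(x_\tau))\le\|y-y'\|\le\rho-\tau(1-\tau).$$

Thus $x_\tau\ne z$ and

$$\frac{\psi_y(z)-\psi_y(x_\tau)}{d(x_\tau,z)}\ge\frac{1-\tau}{\kappa(1+\tau)}.$$

Letting $\tau\downarrow0$ yields $|\nabla\psi_y|(z)\ge1/\kappa$.

(ii) Let $\Psi$ satisfy (2) with $\kappa$, $U$ and $V$, and take $U'$ and $V'$ from (U). For all $\gamma\in\Gamma$, $x\in U\cap U'$ and $y\in V'$,

$$d(x,\Psi_\gamma^{-1}(y))\le d(x,\Psi^{-1}(\tilde y))\le\kappa\,d(\tilde y,\Psi(x))\le\kappa\,d(y,\Psi_\gamma(x)).\qquad\square$$

## 4. Application to nonlinear systems containing equations

We return to (4). Put $g_i(x,p):=p_i(x)-f_i(x)$ and define the residuals

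$$r_\gamma(x,p):=\sup_{i\in I}[\gamma_ig_i(x,p)]_+,\qquad r(x,p):=\sup_{\gamma\in\Gamma}r_\gamma(x,p).$$

Thus $r$ is the supremum of the numbers $[g_t]_+$, $t\in T$, and $|g_s|$, $s\in S$. The following lemma extends [5, Lem. 4.2].

**Lemma 4.1.** *The function $w$ is finite, positive and continuous, $\mathcal G$ has closed values, and*

$$d(p,\mathcal G_\gamma(x))=\frac{r_\gamma(x,p)}{w(x)},\qquad d(p,\mathcal G(x))=\frac{r(x,p)}{w(x)}.$$

**Proof.** The properties of $w$ follow from (H2) and $w\ge1/\|\mathbf 1\|$. The estimate $|q_i(x)-p_i(x)|\le w(x)\|q-p\|$ shows that $\mathcal G(x)$ is closed. It also gives "$\ge$" in both formulas, including when the residual is infinite.

Suppose that $r_\gamma(x,p)<\infty$. Given $\varepsilon>0$, take $\varphi\in P$ with $\varphi(x)=1$ and $\|\varphi\|\le(1+\varepsilon)/w(x)$, and set

$$q_i:=p_i-\gamma_i[\gamma_ig_i(x,p)]_+\,\varphi.$$

Then $q\in\mathcal G_\gamma(x)$ and $\|q-p\|\le(1+\varepsilon)r_\gamma(x,p)/w(x)$. If $\gamma$ is chosen so that $\gamma_sg_s(x,p)\ge0$ for all $s$, then $r_\gamma(x,p)=r(x,p)$ and $q\in\mathcal G(x)$. This proves "$\le$" in both formulas. $\square$

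**Proposition 4.2.** *If $\{f_s,\ s\in S\}$ is equicontinuous, the family $\{\mathcal G_\gamma\}$ satisfies (D) and (U).*

**Proof.** The residuals are lower semicontinuous in $x$, and hence so is $d(p,\mathcal G(\cdot))$.

Let $\rho:=r(z,p)\in(0,\infty)$, and choose $\gamma$ with $\gamma_sg_s(z,p)\ge0$ for all $s$. Then $r_\gamma(z,p)=\rho$. The family $\{g_s(\cdot,p),\ s\in S\}$ is equicontinuous by (H2). So $z$ has a neighborhood $W$ on which

$$r_\gamma(\cdot,p)>\rho/2\qquad\text{and}\qquad-\gamma_sg_s(\cdot,p)\le\rho/2\quad\text{for all }s\in S.$$

Since $r=\max\{r_\gamma,\ \sup_s[-\gamma_sg_s]_+\}$, we obtain

$$r(x,p)=r_\gamma(x,p)\quad\text{for all }x\in W. \tag{8}$$

By Lemma 4.1, (D) holds.

For (U) we use the shift from the proof of [5, Prop. 4.3]. Given $\gamma$, and $(x,p)$ near $(\bar x,0)$, set

$$\tilde p_t:=p_t,\qquad\tilde p_s:=p_s+\gamma_s[-\gamma_sg_s(x,p)]_+\mathbf 1.$$

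Then $\gamma_sg_s(\cdot,p)\le\gamma_sg_s(\cdot,\tilde p)$, so $\mathcal F(\tilde p)\subset\mathcal F_\gamma(p)$. Also $\gamma_sg_s(x,\tilde p)=[\gamma_sg_s(x,p)]_+$, so $r(x,\tilde p)=r_\gamma(x,p)$. Finally,

$$\|\tilde p\|\le\|p\|+\|\mathbf 1\|\Big(w(x)\|p\|+\sup_{s\in S}|f_s(x)|\Big).$$

This bound does not depend on $\gamma$. It tends to $0$ as $(x,p)\to(\bar x,0)$, by equicontinuity and $f_s(\bar x)=0$. $\square$

For one of the two inequalities, equicontinuity can be replaced by the following condition.

**(K)** There is a topology $\mathcal T$ on $X$ for which the closed balls are compact, the $f_t$ are upper semicontinuous, and the $f_s$ and the elements of $P$ are continuous.

**Theorem 4.3.** *Assume (H1) and (H2).*

*(i) If $\{f_s,\ s\in S\}$ is equicontinuous, then*

$$\operatorname{reg}\mathcal G=\operatorname{ureg}\{\mathcal G_\gamma\}.$$

*In particular, whenever $S$ is finite,*

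$$\operatorname{reg}\mathcal G=\max_{\gamma\in\{-1,1\}^S}\operatorname{reg}\mathcal G_\gamma.$$

*(ii) If (K) holds, then $\operatorname{reg}\mathcal G\le\operatorname{ureg}\{\mathcal G_\gamma\}$.*

**Proof.** (i) Combine Propositions 3.1 and 4.2 with (3).

(ii) Let all the $\mathcal G_\gamma$ satisfy (2) with constant $\kappa$ on $B(\bar x,2\delta)\times B(0,2\delta)$, and put $\eta:=\eta(\kappa,\delta)$. For a nonempty finite set $A\subset S$, define

$$\mathcal F^A(p):=\{x : f_i(x)\ge p_i(x),\ i\in I\setminus A;\ \ f_s(x)=p_s(x),\ s\in A\},\qquad\mathcal G^A:=(\mathcal F^A)^{-1}.$$

This system is of the form (4) and has finitely many equations. Its split mappings are among the $\mathcal G_\gamma$. Propositions 4.2 and 3.1(i) therefore give

$$d(x,\mathcal F^A(p))\le\kappa\,d(p,\mathcal G^A(x))\le\kappa\,d(p,\mathcal G(x))$$

for all $(x,p)\in B(\bar x,\eta)\times B(0,\eta)$, with $\eta$ independent of $A$.

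Fix such a pair with $d(p,\mathcal G(x))<\infty$, and let $R>\kappa\,d(p,\mathcal G(x))$. The sets $\mathcal F^A(p)\cap\overline B(x,R)$ are nonempty and relatively $\mathcal T$-closed in the $\mathcal T$-compact ball. They decrease as $A$ increases, so they have a common point. This point belongs to $\mathcal F(p)$. Thus $d(x,\mathcal F(p))\le R$, and (2) follows for $\mathcal G$. $\square$

We next give a nonlinear counterpart of the second equality in (6). For $\varepsilon>0$, let $I_\varepsilon:=\{i\in I : f_i(\bar x)\le\varepsilon\}$, which contains $S$, and define

$$\theta_\varepsilon(x,\gamma):=\limsup_{x'\to x}\frac{\big[\inf_{i\in I_\varepsilon}\gamma_i(f_i(x')-f_i(x))\big]_+}{d(x',x)},\qquad
\theta:=\lim_{\varepsilon\downarrow0}\ \inf_{x\in B(\bar x,\varepsilon),\ \gamma\in\Gamma}\theta_\varepsilon(x,\gamma).$$

The last limit exists in $[0,\infty]$ by monotonicity.

**Theorem 4.4.** *Assume in addition that $\{f_i,\ i\in I\}$ is real-valued and equicontinuous, and that the functions in the unit ball of $P$ are $L$-Lipschitz on a fixed neighborhood of $\bar x$. Then*

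$$\operatorname{reg}\mathcal G=\operatorname{ureg}\{\mathcal G_\gamma\}=w(\bar x)/\theta.$$

**Proof.** By Theorem 4.3(i), it suffices to compute $\operatorname{reg}\mathcal G$. Let $\omega(\varepsilon)$ be the supremum of $|f_i(x)-f_i(\bar x)|$ over $i\in I$ and $x\in B(\bar x,\varepsilon)$. Then $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

Suppose that $\operatorname{reg}\mathcal G<\kappa<\infty$. For $x\in B(\bar x,\varepsilon)$, $\gamma\in\Gamma$ and $0<\tau<\varepsilon$, set

$$p_i:=(f_i(x)+\gamma_i\tau)\mathbf 1\quad(i\in I_\varepsilon),\qquad p_i:=\min\{f_i(x),0\}\mathbf 1\quad(i\notin I_\varepsilon).$$

Then $\|p\|\le(2\varepsilon+\omega(\varepsilon))\|\mathbf 1\|$ and $r(x,p)=\tau$. So, if $\varepsilon$ is small enough, there is $x_\tau\in\mathcal F(p)$ with $d(x_\tau,x)\le\kappa\tau/w(x)$. This point satisfies $\gamma_i(f_i(x_\tau)-f_i(x))\ge\tau$ for all $i\in I_\varepsilon$. Letting $\tau\downarrow0$ gives $\theta_\varepsilon(x,\gamma)\ge w(x)/\kappa$. Hence $\theta\ge w(\bar x)/\kappa$, which proves $\operatorname{reg}\mathcal G\ge w(\bar x)/\theta$.

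Conversely, let $0<\theta'<\theta$. Fix $\varepsilon$ such that $\theta_\varepsilon(z,\gamma)>\theta'$ for all $z\in B(\bar x,\varepsilon)$ and all $\gamma$. Take $\delta\in(0,\varepsilon)$ so small that:

* $2L\delta<\theta'$;
* the unit ball of $P$, and hence $w$, is $L$-Lipschitz on $B(\bar x,\delta)$;
* $g_i(x,p)\le0$ for $i\notin I_\varepsilon$, $x\in B(\bar x,\delta)$ and $\|p\|<\delta$.

The last requirement can be met because $g_i(x,p)\le w(x)\delta-\varepsilon+\omega(\delta)$ for such $i$, $x$ and $p$.

Write $\psi_p=r(\cdot,p)/w$. Let $z\in B(\bar x,\delta)$, $\|p\|<\delta$ and $0<\psi_p(z)<\delta$, and choose $\gamma$ as in (8). There are points $x_k\to z$, with $d_k:=d(x_k,z)>0$, such that $\gamma_i(f_i(x_k)-f_i(z))\ge\theta'd_k$ for all $i\in I_\varepsilon$. For large $k$ it follows that

$$r(x_k,p)=r_\gamma(x_k,p)\le r(z,p)-(\theta'-L\delta)d_k.$$

Consequently,

$$w(x_k)\big(\psi_p(z)-\psi_p(x_k)\big)=r(z,p)-r(x_k,p)+\psi_p(z)\big(w(x_k)-w(z)\big)\ge(\theta'-2L\delta)d_k.$$

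Thus $|\nabla\psi_p|(z)\ge(\theta'-2L\delta)/(w(\bar x)+L\delta)$. Apply Lemma 2.1, and then let $\delta\downarrow0$ and $\theta'\uparrow\theta$. $\square$

For $T=\varnothing$ and $P=\mathbb R$, Theorem 4.4 says that a continuous mapping $f:X\to\ell_\infty(S)$ is metrically regular precisely when, from all nearby points, it can be moved into every orthant at a common linear rate. No control is required on where in the orthant the increment falls.

The next example shows that Theorem 4.3 is out of reach of (7), even in the plane.

**Example 4.5.** Let $X=\mathbb R^2$ be Euclidean, $P=\mathbb R$, $T=\varnothing$, $c>2$, and

$$f_1(x)=x_2-c|x_1|+x_1,\qquad f_2(x)=x_2-c|x_1|-x_1.$$

The mapping $(f_1,f_2)$ is a bi-Lipschitz homeomorphism, so $\mathcal G$ is metrically regular and $\mathcal F(0)=\{0\}$. For $\varepsilon>0$, at the points $(\varepsilon/(c-1),\varepsilon)$ and $(-\varepsilon/(c+1),\varepsilon)$ the function $f_1$ vanishes, while $f_2$ takes opposite signs. Hence every $\mathcal F_\gamma(0)$ contains one of them. At $x=(0,\varepsilon)$ we get

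$$d(x,\mathcal F(0))\ge(c-1)\max_\gamma d(x,\mathcal F_\gamma(0)).$$

So the constant in (7) is at least $c-1$, which may be arbitrarily large.

**Remark 4.6.** In the following examples $T=\varnothing$, $P=\mathbb R$ and $\bar x=0$.

(a) Completeness is needed. Take $X=\mathbb Q$ and the single function $f(x)=x$. Both split mappings satisfy (2) with $\kappa=1$, but $\mathcal F(p)=\varnothing$ for irrational $p$.

(b) Continuity of the equations is needed. Take $X=\mathbb R$, with $f(x)=x$ for $x\le0$ and $f(x)=x+1$ for $x>0$. Both split mappings again satisfy (2) with $\kappa=1$, but $\mathcal F(p)=\varnothing$ for $0<p\le1$.

(c) The inequality in Theorem 4.3(ii) may be strict. With $(e_k)$ the unit vectors of $\ell_2$, take the compact space

$$X=\{x\in\ell_2 : |x_s|\le2^{-s}\text{ for all }s\}\cup\{2^{1-k}e_k : k\ge2\}$$

and $f_s(x)=2^sx_s$, $s\in\mathbb N$. For $\|p\|\le1$ we have $\mathcal F(p)=\{(2^{-s}p_s)_s\}$, whence $\operatorname{reg}\mathcal G\le1$. Now let $\gamma\equiv1$ and $p=(\tau,0,0,\dots)$, with $\tau>0$. Each isolated point $2^{1-k}e_k$ lies outside $\mathcal F_\gamma(p)$ and has residual $r_\gamma=\tau$. Letting $\tau\downarrow0$ for each $k$ shows that $\operatorname{reg}\mathcal G_\gamma=\infty$.

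## 5. Application to linear systems containing equations

In this section $X$ is a Banach space and $f_i(x)=\langle a_i,x\rangle-b_i$, with arbitrary $(a_i,b_i)\in X^*\times\mathbb R$. The space $P$ is either $\mathbb R$ or the space of all continuous affine functions. In the second case it carries any norm equivalent to the product norm of $X^*\times\mathbb R$. We call these *linear systems*. Define

$$C_\gamma:=\operatorname{conv}\{\gamma_i(a_i,b_i) : i\in I\},\qquad E:=\bigcup_{\gamma\in\Gamma}C_\gamma,\qquad\widehat E:=\bigcup_{\gamma\in\Gamma}\operatorname{cl}^*C_\gamma,$$

where $\operatorname{cl}^*$ is the weak\* closure, and

$$m_\gamma(x):=\inf_{i\in I}\gamma_if_i(x)=\inf\{\langle u,x\rangle-\beta : (u,\beta)\in\operatorname{cl}^*C_\gamma\}. \tag{9}$$

The *slack* $\operatorname{sl}(u,\beta):=\langle u,\bar x\rangle-\beta$ is nonnegative on $\widehat E$. Put

$$\nu_\varepsilon:=\inf\{\|u\| : (u,\beta)\in\widehat E,\ \operatorname{sl}(u,\beta)\le\varepsilon\},\qquad\nu:=\lim_{\varepsilon\downarrow0}\nu_\varepsilon.$$

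The limit is monotone, and it is finite because $\nu_\varepsilon\le\|a_s\|$ for $s\in S$.

The first lemma is Robinson's convexity argument [13].

**Lemma 5.1.** *Let $\varnothing\ne\Gamma_0\subset\Gamma$ and $k,\tau>0$. Suppose that for each $\gamma\in\Gamma_0$ there is $x_\gamma\in\overline B(\bar x,k\tau)$ with $m_\gamma(x_\gamma)\ge\tau$. Then the uniform modulus of $\{\mathcal G_\gamma,\ \gamma\in\Gamma_0\}$ is at most $k\,w(\bar x)$.*

**Proof.** Let $M$ bound $w$ on $\overline B(\bar x,k\tau)$, and let $0<\delta<\tau/M$. Take $x\in B(\bar x,\delta)$ and $\|p\|<\delta$ with $\rho:=r_\gamma(x,p)<\infty$. The affine functions $\gamma_ig_i(\cdot,p)$ are at most $\rho$ at $x$, and at most $-(\tau-M\delta)$ at $x_\gamma$. Therefore

$$x+\frac{\rho}{\rho+\tau-M\delta}(x_\gamma-x)\in\mathcal F_\gamma(p).$$

By Lemma 4.1,

$$d(x,\mathcal F_\gamma(p))\le\frac{k\tau+\delta}{\tau-M\delta}\,w(x)\,d(p,\mathcal G_\gamma(x)).$$

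Now let $\delta\downarrow0$. $\square$

**Lemma 5.2.** *If $0<c<\nu_\varepsilon$, then for each $\gamma$ there is $x_\gamma\in\overline B(\bar x,\varepsilon/c)$ with $m_\gamma(x_\gamma)\ge\varepsilon$.*

**Proof.** The set $K:=\{(u,\operatorname{sl}(u,\beta)) : (u,\beta)\in\operatorname{cl}^*C_\gamma\}$ is convex, weak\* closed and contained in $X^*\times[0,\infty)$. It does not meet the weak\* compact convex set $\{(u,\lambda) : \|u\|/c+|\lambda|/\varepsilon\le1\}$. By strict separation and scaling, there is $(h,\alpha)\in X\times\mathbb R$ such that

$$\langle u,h\rangle+\alpha\lambda>\max\{c\|h\|,\varepsilon|\alpha|\}=\varepsilon\quad\text{for all }(u,\lambda)\in K.$$

Since $\alpha\le1$ and $\lambda\ge0$, we have $\langle u,h\rangle+\lambda>\varepsilon$ on $K$. By (9), the point $x_\gamma:=\bar x+h$ has the required properties. $\square$

**Proposition 5.3.** *For every linear system,*

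$$\operatorname{ureg}\{\mathcal G_\gamma\}=w(\bar x)/\nu\le\operatorname{reg}\mathcal G.$$

*If $S$ is finite, or if $f_t(\bar x)=0$ for all $t\in T$, then also*

$$\operatorname{ureg}\{\mathcal G_\gamma\}=\sup_{\gamma\in\Gamma}\operatorname{reg}\mathcal G_\gamma=w(\bar x)\sup\{1/\|u\| : (u,\langle u,\bar x\rangle)\in\widehat E\}, \tag{10}$$

*and both suprema are attained when $S$ is finite.*

**Proof.** If $0<c<\nu$, then $c<\nu_\varepsilon$ for some $\varepsilon$. Lemmas 5.1 and 5.2 give $\operatorname{ureg}\{\mathcal G_\gamma\}\le w(\bar x)/c$. Hence $\operatorname{ureg}\{\mathcal G_\gamma\}\le w(\bar x)/\nu$.

Now let $\kappa<\infty$ be greater than either $\operatorname{ureg}\{\mathcal G_\gamma\}$ or $\operatorname{reg}\mathcal G$. For $\tau>0$ and $\gamma\in\Gamma$, the parameter $p=(\gamma_i\tau\mathbf 1)_{i\in I}$ satisfies

$$r(\bar x,p)=r_\gamma(\bar x,p)=\tau,\qquad\mathcal F(p)\subset\mathcal F_\gamma(p)=\{m_\gamma\ge\tau\}.$$

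In either case there is therefore a $\tau>0$ such that each $\gamma$ admits a point $x_\gamma$ with

$$m_\gamma(x_\gamma)\ge\tau,\qquad\|x_\gamma-\bar x\|\le\kappa\tau/w(\bar x). \tag{11}$$

By (9), $\tau\le\operatorname{sl}(u,\beta)+\|u\|\kappa\tau/w(\bar x)$ for all $(u,\beta)\in\widehat E$. Thus $\tau\le\varepsilon+\nu_\varepsilon\kappa\tau/w(\bar x)$ for every $\varepsilon>0$, and so $\kappa\nu\ge w(\bar x)$. This proves the first assertion.

The same argument for a single $\gamma$ gives $\operatorname{reg}\mathcal G_\gamma=w(\bar x)/\nu^\gamma$, where $\nu^\gamma$ is defined like $\nu$ with $\operatorname{cl}^*C_\gamma$ in place of $\widehat E$. The sets

$$\{(u,\beta)\in\operatorname{cl}^*C_\gamma : \|u\|\le\nu^\gamma+\varepsilon,\ \operatorname{sl}(u,\beta)\le\varepsilon\},\qquad\varepsilon>0,$$

are nonempty, weak\* compact and nested. It follows that

$$\nu^\gamma=\min\{\|u\| : (u,\langle u,\bar x\rangle)\in\operatorname{cl}^*C_\gamma\}.$$

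Finally, $\nu=\inf_\gamma\nu^\gamma$ if $\Gamma$ is finite or if the slack vanishes on $\widehat E$. This gives (10) and the attainment. $\square$

**Theorem 5.4.** *Consider a linear system with arbitrary $T$ and $S$. Assume that $X$ is reflexive or that $\{a_s,\ s\in S\}$ is bounded. Then*

$$\operatorname{reg}\mathcal G=\operatorname{ureg}\{\mathcal G_\gamma\}=w(\bar x)\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac1{\|u\|} : (u,\beta)\in\widehat E,\ \langle u,\bar x\rangle-\beta\le\varepsilon\Big\}. \tag{12}$$

*Moreover:*

*(i) If $X$ is reflexive, $\widehat E$ may be replaced by $E$ in (12).*

*(ii) If $S$ is finite, or if $f_t(\bar x)=0$ for all $t\in T$, then $\operatorname{reg}\mathcal G$ equals the quantities in (10).*

*(iii) $\mathcal G$ is metrically regular at $(\bar x,0)$ if and only if there is a bounded family $(x_\gamma)_{\gamma\in\Gamma}$ in $X$ with $\inf_\gamma m_\gamma(x_\gamma)>0$.*

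**Proof.** If $\{a_s,\ s\in S\}$ is bounded, the equations are equicontinuous. If $X$ is reflexive, (K) holds for the weak topology. In both cases Theorem 4.3 gives $\operatorname{reg}\mathcal G\le\operatorname{ureg}\{\mathcal G_\gamma\}$. Proposition 5.3 then yields (12) and (ii).

If $X$ is reflexive, $\operatorname{cl}^*C_\gamma$ is the norm closure of $C_\gamma$. So the infimum defining $\nu_\varepsilon$, when taken over $E$, lies between $\nu_\varepsilon$ and $\nu_{\varepsilon/2}$. This proves (i).

Statement (iii) follows from (12), Lemma 5.1 and (11). $\square$

For finite $S$ we have $\widehat E=\operatorname{cl}^*E$. Thus (ii) gives (6), with the weak\* closure, in every Banach space and without the boundedness and regularity assumptions of [5].

For infinite $S$, the uniform modulus cannot in general be replaced by the supremum of the moduli, even in a Hilbert space.

**Example 5.5.** Let $X=\ell_2$, $P=\mathbb R$, $\bar x=0$, $S=\mathbb N$ and $f_s(x)=2^sx_s$. Put $q:=(1/s)_{s\in\mathbb N}$ and

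$$Q:=\Big\{x : |x_s|\le2^{-s}\text{ for all }s,\ \sum_sx_s=0\Big\},\qquad D:=Q+[-1,1]q.$$

The set $D$ is compact and convex. Add the linear inequalities given by

$$f_v(x):=1+\max_{z\in D}\langle v,z\rangle-\langle v,x\rangle,\qquad v\in T:=\ell_2.$$

Then $\inf_vf_v\ge1$ on $D$, and $\inf_vf_v=-\infty$ outside $D$. In particular, $\mathcal F(p)\subset D$ for every $p$.

If $\gamma$ is constant on $S$, let $h:=\gamma_1q$. Otherwise put $\Sigma:=\sum_s\gamma_s2^{-s}$, choose $j\in S$ with $\gamma_j\Sigma\le0$, and let $h:=(\gamma_s2^{-s})_s-\Sigma e_j$, where $e_j$ is the $j$-th unit vector. In both cases $\|h\|\le2$, $\gamma_sf_s(h)\ge1$ for all $s$, and $\tau h\in D$ for small $\tau>0$. Lemma 5.1 with $\Gamma_0=\{\gamma\}$ gives $\operatorname{reg}\mathcal G_\gamma\le2$ for every $\gamma$.

On the other hand, the equations $f_1(x)=\tau\ne0$ and $f_s(x)=0$ for $s\ge2$ force $x=(\tau/2)e_1$. Suppose that $x=z+\lambda q$ with $z\in Q$. Then $|\lambda|/s\le2^{-s}$ for all $s\ge2$, so $\lambda=0$. This is impossible because $x\notin Q$. Hence $x\notin D$, and $\operatorname{reg}\mathcal G=\infty$.

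## 6. Decision spaces in which splitting preserves regularity

Without equicontinuity, Theorems 4.3 and 5.4 rely on compactness. We now show that this is unavoidable. Throughout this section $X$ is a Banach space.

**Theorem 6.1.** *The inequality $\operatorname{reg}\mathcal G\le\operatorname{ureg}\{\mathcal G_\gamma\}$ holds for all systems on $X$ satisfying (H1) and (H2) if and only if $\dim X<\infty$.*

*If $\dim X=\infty$, there is a countable system of Lipschitz inequalities and linear equations, with $P=\mathbb R$, such that $\operatorname{ureg}\{\mathcal G_\gamma\}\le5$ and $\operatorname{reg}\mathcal G=\infty$.*

**Proof.** In finite dimensions (K) holds for the norm topology, so Theorem 4.3(ii) applies.

Let $\dim X=\infty$. Take a normalized basic sequence $(v_k)$, and extend its coefficient functionals to a bounded sequence $(v_k^*)\subset X^*$. For $y$ in the compact space $\Omega:=[-1,1]^{\mathbb N}$, set $J(y):=\sum_s2^{-s}y_sv_{2s}$. Define the compact sets

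$$Z_0:=\{J(y) : y\in\Omega,\ y_1=0\},$$

$$Z_n:=\{J(y)+|y_1|v_{2n-1} : y\in\Omega,\ |y_s|=1\text{ for all }s>n\},\qquad n\ge1.$$

Their union $Z$ is closed. To see this, it suffices to consider a sequence

$$x^k=J(y^k)+|y_1^k|v_{2n_k-1}\to x,\qquad n_k\to\infty,\qquad y^k\to y.$$

The point $x$ lies in the closed span of $(v_k)$, so $\langle v_j^*,x\rangle\to0$ as $j\to\infty$. Hence $|y^k_1|=\langle v^*_{2n_k-1},x^k\rangle\to0$, and $x=J(y)\in Z_0$.

Let $T$ and $S$ be disjoint copies of $\mathbb N$, let $\bar x=0$, and put

$$f_t(x):=1-t\,d(x,Z),\qquad f_s(x):=2^s\langle v_{2s}^*,x\rangle.$$

On $Z$ we have $f_s(x)=y_s$, where $y$ is the point of $\Omega$ that defines $x$. Let $\|p\|<1/2$. The inequalities indexed by $T$ then hold on $Z$, and all residuals are infinite outside $Z$.

Fix $\gamma$ and $x\in Z$, and write $\rho:=r_\gamma(x,p)$. For $n\ge1$, define $y'\in\Omega$ by

$$y'_s:=\begin{cases}y_s,& s\le n,\ \gamma_sy_s\ge\gamma_sp_s,\\ p_s,& s\le n,\ \gamma_sy_s<\gamma_sp_s,\\ \gamma_s,& s>n.\end{cases}$$

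Then $x':=J(y')+|y_1'|v_{2n-1}$ belongs to $Z_n\cap\mathcal F_\gamma(p)$, and $|y'_s-y_s|\le\rho$ for $s\le n$. There are two cases.

* If $x\in Z_0$, then $\|x'-x\|\le2\rho+2^{1-n}$, and $n$ is arbitrary.
* If $x\in Z_n$ with $n\ge1$, use this $n$. When $y'_s\ne y_s$ for some $s>n$, we have $y_s=-\gamma_s$, so $\rho>1/2$ and $|y'_s-y_s|=2\le4\rho$. Hence $\|x'-x\|\le5\rho$.

In both cases $d(x,\mathcal F_\gamma(p))\le5\rho$. Therefore $\operatorname{ureg}\{\mathcal G_\gamma\}\le5$.

However, no point of $Z$ has $y=(\tau,0,0,\dots)$ with $\tau\ne0$. So $\mathcal F(p)$ is empty for some arbitrarily small $p$, and $\operatorname{reg}\mathcal G=\infty$. $\square$

**Theorem 6.2.** *The following are equivalent:*

*(i) $X$ is reflexive;*

*(ii) $\operatorname{reg}\mathcal G=\operatorname{ureg}\{\mathcal G_\gamma\}$ for every linear system on $X$;*

*(iii) $\operatorname{reg}\mathcal G=\sup_\gamma\operatorname{reg}\mathcal G_\gamma$ for every countable system of linear equations on $X$, with $T=\varnothing$.*

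*If $X$ is not reflexive, there is a countable system of linear equations such that $\operatorname{ureg}\{\mathcal G_\gamma\}<\infty$ and $\operatorname{reg}\mathcal G=\infty$, for either choice of $P$.*

**Proof.** Theorem 5.4 gives (i)$\Rightarrow$(ii), and (10) gives (ii)$\Rightarrow$(iii). It remains to prove the last assertion, which yields (iii)$\Rightarrow$(i) in view of (3).

Take $(e_k)$ and $(h_n)$ from Theorem 2.2(ii), and let $h$ be a weak\* cluster point of $(h_n)$. Since $\langle h,e_k\rangle=0$ for all $k$, we may replace $h_n$ by $h_n-h$. So we may assume that $0$ is a weak\* cluster point of $(h_n)$.

The functionals $u_n:=h_n-h_{n+1}$ satisfy $\langle u_n,e_k\rangle=\delta_{nk}$. Let $S=\mathbb N$, $\bar x=0$, $b_n=0$ and

$$a_1:=h_1,\qquad a_n:=2^n(u_n-u_1)\quad(n\ge2).$$

Consider $\gamma$ with $\gamma_1=1$. If $\gamma_n=-1$ for all $n\ge2$, put $x_\gamma:=e_1$. Then $\langle a_1,x_\gamma\rangle=1$ and $\langle a_n,x_\gamma\rangle=-2^n$ for $n\ge2$. Otherwise choose $j\ge2$ with $\gamma_j=1$, and put

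$$x_\gamma:=2e_j+\sum_{n\ge2}\gamma_n2^{-n}e_n.$$

Then $\langle a_1,x_\gamma\rangle\ge3/2$ and $\gamma_n\langle a_n,x_\gamma\rangle\ge1$ for $n\ge2$. If $\gamma_1=-1$, put $x_\gamma:=-x_{-\gamma}$.

In all cases $m_\gamma(x_\gamma)\ge1$ and $\|x_\gamma\|\le3\sup_k\|e_k\|$. By Lemma 5.1, $\operatorname{ureg}\{\mathcal G_\gamma\}<\infty$.

Finally, suppose that $\langle a_1,x\rangle=\tau$ and $\langle a_n,x\rangle=0$ for all $n\ge2$. Then $\langle u_n,x\rangle=\langle u_1,x\rangle$ for all $n$, so

$$\langle h_1-h_{n+1},x\rangle=n\langle u_1,x\rangle.$$

The left-hand side is bounded in $n$, which forces $\langle u_1,x\rangle=0$. Hence $\langle h_n,x\rangle=\tau$ for all $n$. As $0$ is a weak\* cluster point of $(h_n)$, we get $\tau=0$.

Thus every nonzero perturbation of the right-hand side of the first equation alone makes the system inconsistent, and $\operatorname{reg}\mathcal G=\infty$. $\square$
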